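# Residual Maximum Likelihood for Gaussian Functional Variance Components, with an Explicit and Inconsistent Estimate of Heritability

Claude

*Autonomous unpublished manuscript*

## Abstract

The heritability of a scalar trait is usually estimated by residual maximum likelihood, REML. For curves there is no density to maximize, and we ask what REML gives when it maximizes the probability of small balls around the data instead. For linearly independent Gaussian curves and a nonsingular kinship matrix, the answer is explicit. Rotate the sample by the eigenvectors of the kinship matrix. Each rotated curve is then assigned entirely to the genetic component if its eigenvalue exceeds the geometric mean of the eigenvalues, and entirely to the error if it falls below. When the eigenvalues are distinct, the local maxima of the likelihood are exactly the rules of this kind that cut between the harmonic and arithmetic means. The formula extends to any number of commuting positive definite design matrices. The estimate is inconsistent: for unrelated subjects with many more independent markers than subjects, estimated heritability tends to 1/2 whatever its true value. The same limit holds for the ordinary, correctly specified likelihood of $N$ curves observed at $M$ time points with known noise variance, whenever $N\to\infty$ and $M/N\to\infty$, even if the true covariance functions are smooth and of rank one.

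## 1 Introduction

The share of a trait's variance that is due to genotype is commonly estimated by fitting a linear mixed model with REML [24]. Reimherr and Nicolae [18] carried this problem over to traits that are curves. In their model the genetic and error variances become covariance operators $C_\alpha$ and $C_\varepsilon$, and heritability becomes a ratio of traces. Because likelihoods are hard to define in function spaces, they estimate the operators by quadratic forms $\mathbf Y(t)^TA\mathbf Y(s)$. Their procedure, F-MINQUE, agrees with REML for scalar traits.

This leaves open what REML itself does with curves. The question has a precise meaning, since maximum likelihood can be defined without a dominating measure [12, 20]. Maximum likelihood is known to fail in many infinite dimensional problems [9]. With a single variance component, however, it returns the sample covariance operator, which is consistent.

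With two components it also exists, and it is again a quadratic form. Let $d_1,\dots,d_N>0$ be the eigenvalues of the kinship matrix and $g$ their geometric mean. Let $Y_1,\dots,Y_N$ be the curves after rotation by its eigenvectors. If the curves are linearly independent and no $d_n$ equals $g$, the unique REML estimate is

$$
\hat C_\alpha(t,s)=\frac1N\sum_{d_n>g}\frac{Y_n(t)Y_n(s)}{d_n},\qquad
\hat C_\varepsilon(t,s)=\frac1N\sum_{d_n\le g}Y_n(t)Y_n(s). \tag{1}
$$

We prove this formula, find all local maxima of the likelihood for distinct $d_n$, and compute the resulting bias in heritability. We then show that the bias is not an artifact of the definition. Suppose the curves are observed with noise of known variance on a grid with many more points than subjects. Under mild conditions on the $d_n$, ordinary finite dimensional REML is then asymptotically equal to (1).

The closest earlier results concern finitely many traits. A closed form is known for the balanced one-way layout, which has two distinct eigenvalues [1, 2], and there is an iterative algorithm for more general balanced designs [5]. In unbalanced designs even scalar REML requires the roots of a polynomial whose degree grows with the number of distinct eigenvalues [10]. Explicit estimates for a different model, a single Kronecker product with two unknown factors, are known at special sample sizes [7, 19]. REML for covariance functions is normally restricted to a small basis or a low rank [14], and for independent curves such restricted versions can be consistent [16]. Biases of REML with many traits have been studied by simulation [17], while the high dimensional theory in [8, 11, 23] concerns moment estimators. To our knowledge, neither (1) nor the limit of unrestricted REML on a dense grid has appeared before.

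Two of our ideas have direct precedents. Tyler [21] showed that affine equivariant scatter statistics reduce to multiples of the sample covariance when the dimension is at least the sample size, and Theorem 1(a) rests on the same mechanism. LaMotte [13] showed that nonnegative quadratic estimates of variance components are rarely unbiased, and Theorem 1(b) gives an exact form of this obstruction for REML.

Section 2 defines the model and the estimate. Section 3 contains the finite sample results and Section 4 the asymptotic ones. Proofs are in the appendices.

## 2 Model and Likelihood

We use the general model of [18], with the fixed effects already removed by passing to $N$ error contrasts. Thus $\mathbf Y=(Y_1,\dots,Y_N)^T$ is a mean zero Gaussian element of $L^2[0,1]^N$ with

$$
\mathrm E[\mathbf Y(t)\mathbf Y(s)^T]=\sum_{i=1}^I\mathbf H_iC_i(t,s).
$$

The $N\times N$ matrices $\mathbf H_i$ are known. The parameter $\theta=(C_1,\dots,C_I)$ ranges over all tuples of nonnegative trace class operators, and $P_\theta$ denotes the law of $\mathbf Y$. For matrices and operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms.

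**Definition 1 (Functional REML).** *Let $\mathcal B_r$ be the ball of radius $r$ around the observed $\mathbf Y$. A parameter $\hat\theta$ is a REML estimate if $P_{\hat\theta}(\mathcal B_r)>0$ for all $r>0$ and*

$$
\limsup_{r\downarrow0}\frac{P_\theta(\mathcal B_r)}{P_{\hat\theta}(\mathcal B_r)}\le1\qquad\text{for every }\theta .
$$

This is a small ball version of the definitions in [12, 20]. For finite dimensional families with continuous positive densities it is ordinary maximum likelihood.

**Assumption 1.** *The $\mathbf H_i$ are positive definite and the curves $Y_1,\dots,Y_N$ are linearly independent.*

Linear independence holds almost surely if $\sum_iC_i$ has rank at least $N$, because the scores on its first $N$ eigenfunctions then form a nondegenerate Gaussian $N\times N$ matrix.

### Genetic Heritability

The *two component model* has $\mathbf H_1=\mathbf G\mathbf G^T$ for a genotype matrix $\mathbf G$, or another kinship matrix, and $\mathbf H_2=\mathbf I$. After an orthogonal rotation, $\mathbf H_1=D=\operatorname{diag}(d_1,\dots,d_N)$ and the $Y_n$ are independent with covariances $d_nC_\alpha+C_\varepsilon$. Write $\tau_\alpha=\operatorname{tr}C_\alpha$ and $\tau_\varepsilon=\operatorname{tr}C_\varepsilon$. The heritability of [18] is

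$$
H=\frac{\tau_\alpha}{\tau_\alpha+\tau_\varepsilon},
$$

and $\hat H$ is the same ratio for the estimated operators. The harmonic, geometric and arithmetic means of the $d_n$ are denoted by $h\le g\le\bar d$.

## 3 Functional REML

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$ and let $\Omega=\sum_ne_n\otimes e_n$. For nonnegative definite $N\times N$ matrices $A_1,\dots,A_I$ with positive definite sum, define

$$
F(A_1,\dots,A_I)=\frac1N\log\det\Sigma+\Omega^T\Sigma^{-1}\Omega,\qquad \Sigma=\sum_i\mathbf H_i\otimes A_i .
$$

This function does not involve the data. Up to a constant, $-NF/2$ turns out to be the log likelihood of

$$
\hat C_i(t,s)=N^{-1}\mathbf Y(t)^TA_i\mathbf Y(s). \tag{2}
$$

**Theorem 1.** *Let Assumption 1 hold.*

a) ***Existence:*** *$F$ attains its minimum. The REML estimates are exactly the quadratic forms (2) in which $(A_1,\dots,A_I)$ minimizes $F$.*

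b) ***Bias:*** *Every local minimizer of $F$ satisfies*

$$
\sum_i\mathbf H_iA_i=\mathbf I. \tag{3}
$$

*For a minimizer chosen without reference to the data, put $m_{ij}=N^{-1}\operatorname{tr}(A_i\mathbf H_j)$. Then $\mathrm E\hat C_i=\sum_jm_{ij}C_j$ and $\sum_im_{ii}=1$.*

c) ***Inconsistency:*** *Fix $I\ge2$ and linearly independent $C_1,\dots,C_I$ whose sum has infinite rank. For any sequence of designs with $N\to\infty$, and minimizers chosen as in (b), there are an $i$ and an $f\in L^2[0,1]$ such that $\langle\hat C_if,f\rangle$ does not converge in probability to $\langle C_if,f\rangle$.*

Unbiasedness would require every $m_{ii}$ to equal one. Under REML they sum to one. For commuting design matrices the weights can be found explicitly.

**Theorem 2.** *Let Assumption 1 hold and let the $\mathbf H_i$ commute. Rotate the data so that $\mathbf H_i=\operatorname{diag}(d_{i1},\dots,d_{iN})$, and put $g_i=(\det\mathbf H_i)^{1/N}$. For each $n$, let $i(n)$ be an index maximizing $d_{in}/g_i$. Then*

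$$
\hat C_i(t,s)=\frac1N\sum_{n:\,i(n)=i}\frac{Y_n(t)Y_n(s)}{d_{in}},\qquad i=1,\dots,I,
$$

*is a REML estimate, and $\min F=N-\sum_n\log\max_i(d_{in}/g_i)$. The estimate is unique if and only if every $i(n)$ is unique.*

In the two component model this is (1), with weight matrices

$$
\hat A_\alpha=\operatorname{diag}\big(d_n^{-1}1\{d_n>g\}\big),\qquad\hat A_\varepsilon=\operatorname{diag}\big(1\{d_n\le g\}\big).
$$

Twice the log likelihood ratio for testing $C_\alpha=0$ equals $N\sum_{d_n>g}\log(d_n/g)$, so it does not depend on the phenotypes at all.

The other two classical means determine the local maxima.

**Theorem 3.** *In the two component model, let $N\ge2$ and $d_1>\dots>d_N>0$. The local minimizers of $F$ are exactly the pairs*

$$
A_\alpha=\operatorname{diag}\big(d_n^{-1}1\{n\le k\}\big),\qquad A_\varepsilon=\operatorname{diag}\big(1\{n>k\}\big)
$$

*with $1\le k<N$, $d_k>h$ and $d_{k+1}<\bar d$. There are $1+\#\{n:h<d_n<\bar d\}$ of them.*

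A singular kinship matrix has $g=0$. The rule (1) remains valid with one change of divisor.

**Proposition 1.** *In the two component model, suppose that $N_1$ of the $d_n$ are positive and the rest are zero, where $1\le N_1<N$. If the curves are linearly independent, the unique REML estimate is*

$$
\hat C_\alpha(t,s)=\frac1{N_1}\sum_{d_n>0}\frac{Y_n(t)Y_n(s)}{d_n},\qquad
\hat C_\varepsilon(t,s)=\frac1N\sum_{d_n=0}Y_n(t)Y_n(s).
$$

These results are proved in Appendix A.

## 4 Asymptotic Theory

We now work in the two component model. The operators $C_\alpha$ and $C_\varepsilon$ are fixed, while the $d_n$ may change with $N$.

**Assumption 2.** *There is a constant $\kappa\ge1$ such that $\kappa^{-1}\le d_n\le\kappa$ for all $n$ and $N$.*

### Fully Observed Curves

For the estimate (1), the coefficients of Theorem 1(b) are

$$
m_{11}=\frac1N\sum_{d_n>g}1,\quad m_{12}=\frac1N\sum_{d_n>g}\frac1{d_n},\quad m_{21}=\frac1N\sum_{d_n\le g}d_n,\quad m_{22}=\frac1N\sum_{d_n\le g}1 .
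$$

Define

$$
\Phi_N(x)=\frac{m_{11}x+m_{12}(1-x)}{(m_{11}+m_{21})x+(m_{12}+m_{22})(1-x)} .
$$

**Corollary 1.** *Let Assumption 2 hold and let $C_\alpha+C_\varepsilon$ have infinite rank. Then the REML estimate (1) satisfies, in Hilbert–Schmidt norm,*

$$
\hat C_\alpha=m_{11}C_\alpha+m_{12}C_\varepsilon+O_P(N^{-1/2}),\qquad
\hat C_\varepsilon=m_{21}C_\alpha+m_{22}C_\varepsilon+O_P(N^{-1/2}).
$$

*Moreover, $\hat H=\Phi_N(H)+O_P(N^{-1/2})$.*

*Proof.* The summands in (1) are independent and $\mathrm E\|Y_n\|^4\le3(d_n\tau_\alpha+\tau_\varepsilon)^2$. So both estimates and their traces have variance $O(1/N)$. The denominator of $\Phi_N$ is at least $1/\kappa$ on $[0,1]$. □

EXAMPLE 1 (unrelated subjects). Let $\sqrt K\,\mathbf G$ be an $N\times K$ matrix of iid entries from a fixed bounded law with mean 0 and variance 1. Let $N\to\infty$ and $N/K\to0$. The empirical law of $x_n=\sqrt{K/N}(d_n-1)$ converges to the semicircle law [3], and $\max_n|x_n|$ is bounded with probability tending to one [22, Theorem 5.39]. Expanding $\log g$ gives $\sqrt{K/N}(g-1)\to0$. Hence every $m_{ij}\to1/2$, and under the rank condition of Corollary 1,

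$$
\hat C_\alpha\xrightarrow{P}\tfrac12(C_\alpha+C_\varepsilon),\qquad\hat C_\varepsilon\xrightarrow{P}\tfrac12(C_\alpha+C_\varepsilon),\qquad\hat H\xrightarrow{P}\tfrac12 .
$$

The data can be fully informative here. If $K=o(N^2)$, the quadratic forms with weights $w_n=(d_n-\bar d)/\sum_k(d_k-\bar d)^2$ and $N^{-1}-\bar dw_n$ are consistent for $C_\alpha$ and $C_\varepsilon$ by [18, Theorem 1(b)].

EXAMPLE 2 (sibling pairs). Half of the $d_n$ equal $3/2$ and half equal $1/2$. Then $\Phi_N(H)=(4+2H)/(10-H)$, which lies between $2/5$ and $2/3$ for every $H$.

EXAMPLE 3 (random intercepts). Take families of a fixed size $r\ge2$, each sharing one random curve, and let $C_\varepsilon$ have infinite rank. Proposition 1 and the law of large numbers give $\hat C_\alpha\to C_\alpha+C_\varepsilon/r$ and $\hat C_\varepsilon\to(1-1/r)C_\varepsilon$. This is the Neyman–Scott bias [15], although the family effects have been integrated out.

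### Noisy Curves on a Grid

Suppose now that we observe the $N\times M$ matrix $Z$ with entries

$$
Z_{nm}=Y_n(m/M)+\sigma\xi_{nm}. \tag{4}
$$

The $\xi_{nm}$ are iid standard normal and independent of $\mathbf Y$, and $\sigma>0$ is known. Rotating the subjects does not change the law of the noise. Write $Z_n^T$ for the $n$th row of $Z$. Ordinary REML minimizes

$$
L=\sum_n\big(\log\det V_n+Z_n^TV_n^{-1}Z_n\big),\qquad V_n=d_nC_\alpha+C_\varepsilon+\sigma^2\mathbf I,
$$

over nonnegative definite $M\times M$ matrices $C_\alpha,C_\varepsilon$. The function $L$ is continuous and coercive. Let $(\tilde C_\alpha,\tilde C_\varepsilon)$ be any global minimizer, and let $\tilde H=\operatorname{tr}\tilde C_\alpha/\operatorname{tr}(\tilde C_\alpha+\tilde C_\varepsilon)$.

**Theorem 4.** *Let Assumption 2 hold, and let $i$ stand for $\alpha$ or $\varepsilon$.*

a) ***Stability:*** *If $Z$ has rank $N$, then $\tilde C_i=N^{-1}Z^T\tilde A_iZ$ for nonnegative definite matrices $\tilde A_i$. There are constants $\eta_0,c>0$, depending only on $\kappa$, such that if*

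$$
\eta:=N\sigma^2/\lambda_{\min}(ZZ^T)\le\eta_0,
$$

*then $\|\tilde A_i\|\le c$ and*

$$
\big\|(\tilde A_i-\hat A_i)(D-g\mathbf I)\big\|\le c\,\eta^{1/6}\,\|D-g\mathbf I\| .
$$

b) ***Dense grids:*** *Let (4) hold with continuous covariance functions of any rank. Let $N\to\infty$ and $M/N\to\infty$, and suppose that*

$$
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\pi_N(\delta)=0,\qquad\pi_N(\delta)=N^{-1}\#\{n:|d_n-g|\le\delta\|D-g\mathbf I\|\}. \tag{5}
$$

*Then*

$$
\frac1M\big\|\tilde C_i-N^{-1}Z^T\hat A_iZ\big\|_1\xrightarrow{P}0,\qquad
\tilde H-\Phi_N\Big(\frac{\tau_\alpha}{\tau_\alpha+\tau_\varepsilon+\sigma^2}\Big)\xrightarrow{P}0 .
$$

The proof is in Appendix B. Condition (5) says that the eigenvalues do not accumulate at $g$, on the scale of their own spread. It holds in Example 2, and in probability in Example 1. In the setting of Example 1, therefore, the correctly specified likelihood gives $\tilde H\to1/2$ whenever $M/N\to\infty$, at any rate and however smooth the true curves are.

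## 5 Conclusions

Under Assumption 1, REML exists for functional variance components and lies in the class of quadratic forms used by F-MINQUE. Its weights depend only on the design, and in the heritability model they split the sample at the geometric mean of the kinship eigenvalues. The agreement between iterated MINQUE and REML for scalar traits thus does not extend to curves. This gives a statistical reason, beyond convenience, for the choice made in [18].

Several questions remain. We have no closed form for three or more noncommuting design matrices. Theorem 4 treats two components with known $\sigma$, and we do not claim that the exponent $1/6$ is optimal. We have not determined the limit when $M/N$ stays bounded. Finally, our results concern the unrestricted likelihood and do not apply to penalized or low rank versions of REML.

## Appendix A: Proofs for Section 3

We write $\operatorname{avg}_n$ for $N^{-1}\sum_n$ and $\preceq$ for the Loewner order. The range of the covariance operator of $P_\theta$ is denoted by $\mathcal R_\theta$.

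**Lemma 1.** *Let $\mathcal V$ be a finite dimensional space that contains $\mathbf Y$ and equals $\mathcal R_\theta$ for some $\theta$. Suppose that every finite dimensional $\mathcal R_\theta$ containing $\mathbf Y$ contains $\mathcal V$. Then the REML estimates are exactly the maximizers, among $\theta$ with $\mathcal R_\theta=\mathcal V$, of the density $f_\theta(\mathbf Y)$ with respect to Lebesgue measure on $\mathcal V$.*

*Proof.* Let $k=\dim\mathcal V$. If $\mathcal R_\theta=\mathcal V$, then $P_\theta(\mathcal B_r)\sim\omega_kr^kf_\theta(\mathbf Y)$, where $\omega_k$ is the volume of the unit ball and $f_\theta(\mathbf Y)>0$. If $\dim\mathcal R_\theta>k$, project onto $k+1$ eigenvectors with positive eigenvalues. The projection has a bounded density, so $P_\theta(\mathcal B_r)=O(r^{k+1})$. In the remaining case $\mathcal R_\theta$ is finite dimensional and does not contain $\mathbf Y$, so $P_\theta(\mathcal B_r)=0$ for small $r$. □

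**Proof of Theorem 1.**

a) Choose $0<c_1\le c_2$ with $c_1\mathbf I\preceq\mathbf H_i\preceq c_2\mathbf I$ for all $i$. The covariance $\sum_i\mathbf H_i\otimes C_i$ lies between $c_1$ and $c_2$ times $\mathbf I\otimes\sum_iC_i$. When its rank is finite, its range is therefore $(\operatorname{ran}\sum_iC_i)^N$. So Lemma 1 applies with $\mathcal V=\mathcal Y^N$, where $\mathcal Y=\operatorname{span}(Y_1,\dots,Y_N)$.

Define the isomorphism $J:\mathbb R^N\to\mathcal Y$ by $Je_n=Y_n/\sqrt N$. The parameters with $\mathcal R_\theta=\mathcal V$ are $C_i=JA_iJ^*$ with $A_i\succeq0$ and $S=\sum_iA_i\succ0$, which is (2). In these coordinates the covariance is $\Sigma$ and the observation is $\sqrt N\Omega$. The density is thus proportional to $\exp(-NF/2)$.

Finally, $F\ge N\log c_1+\log\det S+c_2^{-1}\operatorname{tr}S^{-1}$. Hence $S$ and $S^{-1}$ are bounded on sublevel sets of $F$, and these sets are compact.

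b) For any matrix $X$ and small $u$, replace each $A_i$ by $(\mathbf I+uX)A_i(\mathbf I+uX)^T$. At a local minimizer the derivative of $F$ at $u=0$ vanishes, so

$$
0=2\operatorname{tr}X-2\langle(\mathbf I\otimes X)\Omega,\Sigma^{-1}\Omega\rangle=2\langle(\mathbf I\otimes X)\Omega,\ \Omega-\Sigma^{-1}\Omega\rangle .
$$

The vectors $(\mathbf I\otimes X)\Omega$ fill $\mathbb R^N\otimes\mathbb R^N$. Therefore $\Sigma\Omega=\Omega$, which is (3). Taking traces gives $\sum_im_{ii}=1$, and the formula for $\mathrm E\hat C_i$ follows directly from (2).

c) Suppose that $q_N=\langle\hat C_if,f\rangle$ is consistent for all $i$ and $f$. It is a nonnegative Gaussian quadratic form, so $\mathrm Eq_N^2\le3(\mathrm Eq_N)^2$. The Paley–Zygmund inequality gives $P(q_N\ge\mathrm Eq_N/2)\ge1/12$. Hence $\mathrm Eq_N$ and $\mathrm Eq_N^2$ are bounded, and uniform integrability yields

$$
\sum_jm_{ij}\langle C_jf,f\rangle\to\langle C_if,f\rangle .
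$$

By linear independence, the vectors $(\langle C_jf,f\rangle)_{j\le I}$ span $\mathbb R^I$ as $f$ varies. Thus $m_{ii}\to1$ for every $i$, which contradicts (b). □

When the $\mathbf H_i$ are diagonal, $\Sigma$ is block diagonal and

$$
F=\operatorname{avg}_n\log\det\Sigma_n+\sum_ne_n^T\Sigma_n^{-1}e_n,\qquad\Sigma_n=\sum_id_{in}A_i . \tag{6}
$$

**Proof of Theorem 2.** Replacing $\mathbf H_i$ by $\mathbf H_i/g_i$ and $A_i$ by $g_iA_i$, we may assume that $\operatorname{avg}_n\log d_{in}=0$ for each $i$. Put $S=\sum_iA_i$, $\mu_n=\max_id_{in}$ and $\Lambda=\operatorname{diag}(1/\mu_n)$.

Write each $A_i$ as a sum of nonnegative rank one matrices. The Cauchy–Binet formula then shows that $\det(\sum_iz_iA_i)$ is a polynomial in $z$ with nonnegative coefficients. So $x\mapsto\log\det(\sum_ie^{x_i}A_i)$ is convex, and Jensen's inequality gives

$$
\operatorname{avg}_n\log\det\Sigma_n\ge\log\det S .
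$$

Since also $\Sigma_n\preceq\mu_nS$, we obtain

$$
F\ge\log\det S+\operatorname{tr}(S^{-1}\Lambda)\ge N-\sum_n\log\mu_n .
$$

The last inequality is an equality only for $S=\Lambda$.

For the stated estimate, $\Sigma_m$ is diagonal with $n$th entry $d_{i(n),m}/\mu_n$. The first term of (6) is then $-\sum_n\log\mu_n$ and the second is $N$, so the bound is attained.

Now take any minimizer. It has $S=\Lambda$, and the $n$th diagonal entry of (3) gives

$$
\sum_i(\mu_n-d_{in})\,e_n^TA_ie_n=0 .
$$

Hence $A_ie_n=0$ whenever $d_{in}<\mu_n$. If $i(n)$ is unique, it follows that $A_{i(n)}e_n=Se_n=e_n/\mu_n$, which determines the $A_i$. If there are ties, different choices of $i(n)$ give different estimates. □

**Proof of Theorem 3.** Write $(A,E)$ for $(A_\alpha,A_\varepsilon)$, and $\theta_k$ for the pair in the statement. We use simultaneous diagonalization, as in [2]. Each admissible pair satisfies $U^T(A+E)U=\mathbf I$ and $U^TAU=\operatorname{diag}(t_j)$ for some invertible $U$ with columns $u_j$ and some $t_j\in[0,1]$. Conversely, any such $U$ and $(t_j)$ define a pair. Then

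$$
F=-\log(\det U)^2+\sum_j\{\phi(t_j)+q(t_j,u_j)\}, \tag{7}
$$

where

$$
\phi(t)=\operatorname{avg}_n\log(1-t+td_n),\qquad q(t,u)=\sum_n\frac{u(n)^2}{1-t+td_n}.
$$

*Necessity.* At a local minimizer, (3) gives $DA+E=\mathbf I$. So $DA$ is symmetric and $A$ commutes with $D$. As the $d_n$ are distinct, $A=\operatorname{diag}(a_n)$ and $E=\operatorname{diag}(1-a_nd_n)$ with $0\le a_n\le1/d_n$. On pairs of this form,

$$
F=N+\sum_n\operatorname{avg}_m\log\{1+a_n(d_m-d_n)\}.
$$

This is strictly concave in each $a_n$. So each $a_n$ must be an endpoint at which the inward derivative is strictly positive. The derivative is $\bar d-d_n$ at $a_n=0$ and $d_n(1-d_n/h)$ at $a_n=1/d_n$. Thus $a_n=0$ requires $d_n<\bar d$, and $a_n=1/d_n$ requires $d_n>h$. In particular $a_1\ne0$ and $a_N=0$.

Suppose that $a_n\ne0$ and $a_m=0$. The corresponding columns of $U$ can be taken to be $\sqrt{d_n}\,e_n$ and $e_m$. Replace them by $\sqrt{d_n}(e_n\cos\gamma+e_m\sin\gamma)$ and $e_m\cos\gamma-e_n\sin\gamma$. By (7), $F$ changes by $(d_n/d_m-1)\sin^2\gamma$, so $d_n>d_m$. The pair is therefore some $\theta_k$ with $d_k>h$ and $d_{k+1}<\bar d$.

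*Sufficiency.* Fix such a $k$ and put $\psi(t,u)=\phi(t)+\log q(t,u)$. Since $q\ge1+\log q$,

$$
F\ge N-\log(\det U)^2+\sum_j\psi(t_j,u_j).
$$

Differentiation gives, for nonzero $u$,

$$
\begin{aligned}
\partial_t\psi(1,u)&\le1/d_k-1/h<0&&\text{if }u\in\operatorname{span}(e_1,\dots,e_k),\\
\partial_t\psi(0,u)&\ge\bar d-d_{k+1}>0&&\text{if }u\in\operatorname{span}(e_{k+1},\dots,e_N).
\end{aligned}
$$

Let $(A,E)\to\theta_k$, with the $t_j$ in decreasing order. The norms of the $u_j$ stay bounded away from zero and infinity. For $j\le k$ we have $u_j^TEu_j=1-t_j\to0$, so $u_j$ approaches the first span. For $j>k$ we have $u_j^TAu_j=t_j\to0$, so $u_j$ approaches the second. By compactness, near $\theta_k$ we have $\psi(t_j,u_j)\ge\psi(1,u_j)$ for $j\le k$ and $\psi(t_j,u_j)\ge\psi(0,u_j)$ for $j>k$.

Let $\Lambda=\operatorname{diag}(\min\{1,d_k/d_n\})$. Then $\psi(1,u)\ge\log(g/d_k)+\log u^T\Lambda u$ and $\psi(0,u)\ge\log u^T\Lambda u$. Hadamard's inequality gives $\prod_ju_j^T\Lambda u_j\ge(\det U)^2\det\Lambda$. Hence, near $\theta_k$,

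$$
F\ge N+k\log(g/d_k)+\log\det\Lambda=N-\sum_{n\le k}\log(d_n/g)=F(\theta_k).
$$

The admissible $k$ run from $\#\{n:d_n\ge\bar d\}$ to $\#\{n:d_n>h\}$, which gives the count. □

**Proof of Proposition 1.** Order the indices so that the positive $d_n$ come first, and let $\mathcal Y_0$ be the span of the remaining curves. If $\mathcal R_\theta$ is finite dimensional and contains $\mathbf Y$, then $\operatorname{ran}C_\varepsilon\supset\mathcal Y_0$ and $\operatorname{ran}(C_\alpha+C_\varepsilon)\supset\mathcal Y$. So Lemma 1 applies with $\mathcal V=\mathcal Y^{N_1}\times\mathcal Y_0^{N-N_1}$. In the basis $(Y_n)$, the parameters with $\mathcal R_\theta=\mathcal V$ are

$$
C_\alpha=\begin{pmatrix}A&AT^T\\TA&TAT^T+Q\end{pmatrix},\qquad C_\varepsilon=\begin{pmatrix}0&0\\0&E\end{pmatrix},
$$

with $A,E\succ0$, $Q\succeq0$ and $T$ arbitrary. For $n\le N_1$, condition the second block on the first. Minus twice the log likelihood is, up to a constant,

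$$
\sum_{n\le N_1}\Big\{\log\det A+\frac{e_n^TA^{-1}e_n}{d_n}+\log\det(d_nQ+E)+e_n^TT^T(d_nQ+E)^{-1}Te_n\Big\}+(N-N_1)\log\det E+\operatorname{tr}E^{-1}.
$$

Its unique minimizer is $T=0$, $Q=0$, $A=N_1^{-1}\operatorname{diag}(1/d_n)$ and $E=N^{-1}\mathbf I$. □

## Appendix B: Proof of Theorem 4

The weights $\tilde A_i$ depend on the data, and the signal in $Z$ may occupy only a few of the $N$ directions. We therefore need to control the weights in operator norm. We show that $\tilde A_\alpha$ almost commutes with $D$, and then test optimality along one approximate joint eigenvector at a time. The next lemma turns these tests into a norm bound. Its proof is a variant of IMS localization [6, Chapter 3]. We write $[A,D]=AD-DA$.

**Lemma 2.** *Let $A,D$ be real symmetric matrices with spectra in closed intervals $\mathcal I,\mathcal J\subset[-b,b]$. Let $p(a,d)=ap_1(d)+p_0(d)$, where $p_0,p_1$ are $b$-Lipschitz and bounded by $b$ on $\mathcal J$. Suppose that $0<\eta\le1$, that $\|[A,D]\|\le b\eta$, and that*

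$$
|p(a,d)|\,\|x\|\le b\big(\|(A-a)x\|+\|(D-d)x\|+\eta\|x\|\big) \tag{8}
$$

*for all $a\in\mathcal I$, $d\in\mathcal J$ and all vectors $x$. Then $\|Ap_1(D)+p_0(D)\|\le c_b\sqrt\eta$, where $c_b$ depends only on $b$.*

*Proof.* Extend $p$ to $\mathbb R^2$ by moving $a$ and $d$ to the nearest points of $\mathcal I$ and $\mathcal J$. Then (8) holds for all real $a,d$. Choose a smooth real function $\chi$ supported in $[-\sqrt\eta,\sqrt\eta]$ with $\int\chi^2=1$ and $\int\chi'^2=O(1/\eta)$. For a symmetric matrix $P$, any matrix $T$ and any vector $z$,

$$
\int\|\chi(P-u)z\|^2\,\mathrm du=\|z\|^2,\qquad
\int\|[T,\chi(P-u)]z\|^2\,\mathrm du\le\|[T,P]\|^2\|z\|^2\int\chi'^2 . \tag{9}
$$

The first statement follows from the spectral theorem. The second follows from Plancherel's theorem in $u$ and the bound $\|[T,e^{\mathrm i\xi P}]\|\le|\xi|\,\|[T,P]\|$.

Fix a unit vector $z$, and put $z_d=\chi(D-d)z$ and $x_{ad}=\chi(A-a)z_d$. Then $\iint\|x_{ad}\|^2=1$ and $\|(A-a)x_{ad}\|\le\sqrt\eta\,\|x_{ad}\|$. Also

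$$
(D-d)x_{ad}=\chi(A-a)(D-d)z_d+[D,\chi(A-a)]z_d,
$$

so (9) gives $\iint\|(D-d)x_{ad}\|^2=O(\eta)$. By (8), $\iint p(a,d)^2\|x_{ad}\|^2=O(\eta)$.

The matrix $p(A,d)$ commutes with $\chi(A-a)$, and $\|\{p(A,d)-p(a,d)\}x_{ad}\|=O(\sqrt\eta)\|x_{ad}\|$. Therefore

$$
\int\|p(A,d)z_d\|^2\,\mathrm dd=\iint\|p(A,d)x_{ad}\|^2\,\mathrm da\,\mathrm dd=O(\eta).
$$

Let $T=Ap_1(D)+p_0(D)$. The Lipschitz condition gives $\|\{T-p(A,d)\}z_d\|=O(\sqrt\eta)\|z_d\|$, so $\int\|Tz_d\|^2\,\mathrm dd=O(\eta)$. Finally, $[T,D]=[A,D]p_1(D)$ has norm $O(\eta)$, and (9) yields

$$
\|Tz\|^2=\int\|\chi(D-d)Tz\|^2\,\mathrm dd\le2\int\|Tz_d\|^2\,\mathrm dd+O(\eta)=O(\eta).\qquad□
$$

**Proof of Theorem 4(a).** Rescale so that $g=1$. This replaces $\kappa$ by $\kappa^2$, which we again call $\kappa$. Implied constants depend only on $\kappa$, and $O(\cdot)$ for a matrix refers to its operator norm. We take $\eta_0\le1$ as small as needed.

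*Step 1: reduction to the span of the data.* At the minimizer, put $w_n=V_n^{-1}Z_n$. The gradients of $L$ are

$$
\Gamma_\alpha=\sum_nd_n(V_n^{-1}-w_nw_n^T),\qquad\Gamma_\varepsilon=\sum_n(V_n^{-1}-w_nw_n^T).
$$

Optimality over the nonnegative definite cone gives $\Gamma_i\succeq0$ and $\Gamma_i\tilde C_i=0$. Hence

$$
\sigma^2\Gamma_\varepsilon=\Gamma_\alpha\tilde C_\alpha+\Gamma_\varepsilon(\tilde C_\varepsilon+\sigma^2\mathbf I)=N\mathbf I-\sum_nw_nZ_n^T .
$$

For a unit vector $x$ orthogonal to all the $Z_n$, this gives

$$
N=\sigma^2x^T\Gamma_\varepsilon x\le\sigma^2\sum_nx^TV_n^{-1}x\le N .
$$

Equality forces $V_nx=\sigma^2x$, so $\tilde C_\alpha x=\tilde C_\varepsilon x=0$. Thus $\tilde C_i=N^{-1}Z^T\tilde A_iZ$ with $\tilde A_i\succeq0$.

On parameters of this form, $L$ equals a constant plus $NF(A_\alpha,A_\varepsilon+R)$, where $R=N\sigma^2(ZZ^T)^{-1}$ and $\|R\|=\eta$. Write

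$$
A=\tilde A_\alpha,\qquad B=\tilde A_\varepsilon,\qquad E=B+R,\qquad S=A+E .
$$

Then $(A,E)$ minimizes $F$ subject to $A\succeq0$ and $E\succeq R$.

*Step 2: an approximate form of (3).* Let $\Sigma_n=d_nA+E$, and let $W$ have columns $\Sigma_n^{-1}e_n$. Then

$$
AWD+EW=\mathbf I . \tag{10}
$$

The gradients of $F$ are

$$
G_A=\operatorname{avg}_nd_n\Sigma_n^{-1}-WDW^T,\qquad G_E=\operatorname{avg}_n\Sigma_n^{-1}-WW^T .
$$

Both are nonnegative definite, and $G_AA=G_EB=0$. By the transpose of (10),

$$
\mathbf I-W=G_AA+G_EE=G_ER .
$$

Since $WW^T\preceq\operatorname{avg}_n\Sigma_n^{-1}\preceq\kappa S^{-1}$, we have $\|S^{1/2}W\|\le\sqrt\kappa$. Multiply (10) on the left by $S^{-1/2}$. Both $S^{-1/2}AS^{-1/2}$ and $S^{-1/2}ES^{-1/2}$ have norm at most one, so $\|S^{-1/2}\|\le(\kappa+1)\sqrt\kappa$.

It follows that $0\preceq G_E\preceq\kappa S^{-1}=O(1)$, and hence $W=\mathbf I+O(\eta)$. For small $\eta_0$ we get $\|S^{1/2}\|\le2\sqrt\kappa$, which bounds $A$ and $B$. Now (10) and its transpose give

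$$
AD+E=\mathbf I+O(\eta),\qquad[A,D]=O(\eta). \tag{11}
$$

*Step 3: $F$ is Lipschitz in trace norm.* Consider the convex set of nonnegative definite pairs $(A',E')$ with $A'+E'\succeq c_0\mathbf I$, for a constant $c_0>0$. Define $W'$ as in Step 2 and put $P=\kappa A'+E'$. The identity (10) becomes $PW'=\mathbf I+A'W'(\kappa\mathbf I-D)$. Since $\|P^{-1/2}A'P^{-1/2}\|\le1/\kappa$,

$$
\|P^{1/2}W'\|\le\|P^{-1/2}\|+(1-\kappa^{-2})\|P^{1/2}W'\| .
$$

So $\|W'\|\le\kappa^2/c_0$, and both gradients of $F$ are bounded in operator norm on this set. Therefore $F$ is Lipschitz there in trace norm, with a constant depending only on $\kappa$ and $c_0$.

*Step 4: testing one direction.* Take $a\in[0,\|A\|]$, $d\in[\kappa^{-1},\kappa]$ and a unit vector $x$, and set

$$
\epsilon=\|(A-a)x\|+\|(D-d)x\|+\eta .
$$

Then $\epsilon=O(1)$, and (11) gives $Ex=(1-ad)x+O(\epsilon)$. Hence

$$
u_0:=x^TAx=a+O(\epsilon),\qquad v_0:=x^TEx=1-ad+O(\epsilon).
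$$

Let $\Pi=\mathbf I-xx^T$, $A_u=\Pi A\Pi+uxx^T$ and $E_v=\Pi E\Pi+vxx^T$. These matrices are block diagonal, so $F(A_u,E_v)$ is a constant plus

$$
f(u,v)=\operatorname{avg}_n\log(ud_n+v)+\sum_n\frac{x(n)^2}{ud_n+v}.
$$

Choose $(u_1,v_1)=(1/d,0)$ if $d>1$, and $(u_1,v_1)=(0,1)$ otherwise. Let $R'$ be the positive part of $R-\Pi R\Pi$, which has rank at most two and norm at most $\eta$. Then $E_{v_1}+R'\succeq R$, so the pair $(A_{u_1},E_{v_1}+R')$ is feasible.

The matrices $A_{u_0}$ and $E_{v_0}$ differ from $A$ and $E$ by matrices of rank at most two and norm $O(\epsilon)$. All of these pairs have sums bounded below by a constant multiple of $\mathbf I$. Step 3 and the optimality of $(A,E)$ therefore give

$$
f(u_0,v_0)\le f(u_1,v_1)+O(\epsilon).
$$

We have $\sum_nx(n)^2|d_n-d|\le\epsilon$ and $u_jd+v_j=1+O(\epsilon)$ for $j=0,1$. So the second term of $f$ is $1+O(\epsilon)$ at both points. Because $g=1$, the first term equals $\log\min(1,1/d)$ at $(u_1,v_1)$. At $(u_0,v_0)$ it is at least $\log(u_0+v_0)$, by convexity in $\log d_n$. Thus

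$$
u_0+v_0\le\min(1,1/d)+O(\epsilon).
$$

In the other direction, $u_0+v_0\ge(u_0d+v_0)\min(1,1/d)=\min(1,1/d)+O(\epsilon)$. Together these bounds give

$$
|a(d-1)-(1-1/d)_+|=O(\epsilon).
$$

This is condition (8). Put $X=D-\mathbf I$, and note that $\hat A_\alpha X=(\mathbf I-D^{-1})_+$. Lemma 2 gives

$$
(A-\hat A_\alpha)X=O(\sqrt\eta). \tag{12}
$$

*Step 5: a second bound, useful when $D$ is close to $\mathbf I$.* Let $s=\|X\|$ and $\rho=s+\eta$, both of which are $O(1)$. Since $g=1$, we have $\operatorname{avg}_n(d_n-1)=O(s^2)$. Also $\Sigma_n^{-1}=S^{-1}+O(s)$. Therefore

$$
G_E-G_A=WXW^T-\operatorname{avg}_n(d_n-1)\Sigma_n^{-1}=X+O(s\rho).
$$

By (11), $A+B=\mathbf I+O(\rho)$. The matrix $A+B=S-R$ has a bounded inverse for small $\eta_0$. From $G_E(A+B)=(G_E-G_A)A$ we get $G_E=O(s)$, and then $G_A=O(s)$. From $G_A(A+B)G_E=0$ we get $G_AG_E=O(s^2\rho)$. Consequently

$$
(G_E+G_A)^2=(G_E-G_A)^2+O(s^2\rho)=X^2+O(s^2\rho).
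$$

For nonnegative definite matrices, $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ [4, Theorem X.1.1]. Hence $G_E+G_A=|X|+O(s\sqrt\rho)$, and so $G_E=X_++O(s\sqrt\rho)$. Using $AG_A=BG_E=0$,

$$
AX=AG_E+O(s\rho)=(A+B)G_E+O(s\rho)=X_++O(s\sqrt\rho).
$$

Since $\hat A_\alpha X=X_++O(s^2)$, we conclude that

$$
(A-\hat A_\alpha)X=O\big(s\sqrt{s+\eta}\big). \tag{13}
$$

*Step 6: conclusion.* Use (12) if $s\ge\eta^{1/3}$ and (13) otherwise. In both cases $(A-\hat A_\alpha)X=O(s\eta^{1/6})$. Finally, $B=\mathbf I-AD+O(\eta)$ and $\hat A_\varepsilon=\mathbf I-\hat A_\alpha D$, so

$$
(B-\hat A_\varepsilon)X=-(A-\hat A_\alpha)XD+O(s\eta)=O(s\eta^{1/6}).\qquad□
$$

**Proof of Theorem 4(b).** Condition on $\mathbf Y$. Let $P$ project onto an $(M-N)$-dimensional subspace of $\mathbb R^M$ orthogonal to the $N$ sampled curves. Then $ZZ^T\succeq ZPZ^T$, and the latter has the law of $\sigma^2\Xi\Xi^T$ for an $N\times(M-N)$ standard Gaussian matrix $\Xi$. With probability at least $1-2e^{-N/2}$, the smallest singular value of $\Xi$ is at least $\sqrt{M-N}-2\sqrt N$ [22, Corollary 5.35]. On this event $\eta\le3N/M$ once $M\ge26N$, so part (a) applies for large $N$.

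Fix $\delta>0$. Let $\Delta=\tilde A_i-\hat A_i$, and let $Q$ be the coordinate projection onto the indices counted by $\pi_N(\delta)$. Part (a) gives $\|\Delta\|=O(1)$ and $\|\Delta(\mathbf I-Q)\|\le c\eta^{1/6}/\delta$. Hence

$$
\|Z^T\Delta Z\|_1\le\|Z\|_2\|\Delta Z\|_2\le c\eta^{1/6}\delta^{-1}\|Z\|_2^2+O(1)\,\|Z\|_2\|QZ\|_2 .
$$

By continuity of the covariance functions, uniformly in $n$,

$$
M^{-1}\mathrm E\|Z_n\|^2=d_n\tau_\alpha+\tau_\varepsilon+\sigma^2+o(1).
$$

By the Cauchy–Schwarz inequality, the expectation of $(NM)^{-1}\|Z^T\Delta Z\|_1$ over the event above is at most a constant times

$$
\delta^{-1}(N/M)^{1/6}+\pi_N(\delta)^{1/2}.
$$

Letting $N\to\infty$ and then $\delta\downarrow0$, condition (5) gives the first claim.

The variables $\|Z_n\|^2/M$ are independent and have bounded variances. Therefore

$$
\begin{aligned}
M^{-1}\operatorname{tr}\tilde C_\alpha&=m_{11}\tau_\alpha+m_{12}(\tau_\varepsilon+\sigma^2)+o_P(1),\\
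M^{-1}\operatorname{tr}\tilde C_\varepsilon&=m_{21}\tau_\alpha+m_{22}(\tau_\varepsilon+\sigma^2)+o_P(1).
\end{aligned}
$$

The deterministic terms sum to at least $\sigma^2/\kappa$, so taking the ratio proves the second claim. □
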